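\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[colorlinks=true,citecolor=magenta,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bPhi}{\bm{\Phi}}\newcommand{\bSig}{\bm{\Sigma}}\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bF}{\mathbf{F}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bJ}{\mathbf{J}}\newcommand{\bK}{\mathbf{K}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}\newcommand{\bP}{\mathbf{P}}\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}\newcommand{\bT}{\mathbf{T}}\newcommand{\bU}{\mathbf{U}}
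\newcommand{\bV}{\mathbf{V}}\newcommand{\bW}{\mathbf{W}}\newcommand{\Id}{\mathbf{I}}
\newcommand{\bg}{\mathbf{g}}\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\EE}{\mathbb{E}}\newcommand{\PP}{\mathbb{P}}\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}\newcommand{\cT}{\mathcal{T}}\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cM}{\mathcal{M}}\newcommand{\cL}{\mathcal{L}}\newcommand{\cR}{\mathcal{R}}
\newcommand{\Pout}{P_{\mathrm{out}}}
\DeclareMathOperator{\Tr}{Tr}\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Cov}{Cov}\DeclareMathOperator{\Ima}{Im}
\DeclareMathOperator*{\extr}{extr}

\begin{document}

\title{Optimal spectral methods in real phase retrieval\\ with correlated Gaussian sensing vectors}
\author{Claude}
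\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider real phase retrieval with an arbitrary even channel, in dimension $n$ with $m\sim\alpha n$ measurements, for a signal uniform on the sphere or on the hypercube. The sensing vectors are Gaussian and \emph{correlated with one another}: they form a stationary autoregressive process, or i.i.d.\ blocks of fixed size. Such matrices are right-rotationally invariant. For all matrices with this invariance, Maillard, Krzakala, Lu and Zdeborov\'a conjectured that one entrywise preprocessing of the observations gives the best spectral method. We show that this is false, already for noiseless measurements correlated in pairs, and we prove a corrected statement for the above ensembles. The optimal method is a Bethe Hessian with a non-diagonal preprocessing, and we compute its threshold and overlap. No non-degenerate eigenvector of a bounded matrix whose entries are polynomials of degree $o(\log n)$ in the sensing matrix has a larger mean overlap. A low-degree bound for detection holds below the same threshold. Finally, any nonzero correlation of this type makes the threshold finite for \emph{every} informative even channel. This includes channels for which independent sensing vectors are believed to require an arbitrarily large power of $n$ measurements.
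\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Setting of the problem and related works}

In real phase retrieval, a unit vector $\bx\in\bbR^n$ is observed through a known matrix $\bPhi\in\bbR^{m\times n}$ and a channel that ignores signs:
\begin{equation}\label{eq:model}
\bz=\bPhi\bx,\qquad y_k\sim\Pout(\cdot|z_k)\ \text{ independently},\qquad \Pout(\cdot|z)=\Pout(\cdot|-z).
\end{equation}
We let $n,m\to\infty$ with $m/n\to\alpha\in(0,\infty)$. The \emph{overlap} of a unit vector $\bv$ is $\langle\bv,\bx\rangle^2$, and \emph{weak recovery} means an overlap that does not vanish. The usual route to weak recovery is the top eigenvector of
\begin{equation}\label{eq:diag}
\bM(\cT)=\tfrac1n\,\bPhi^\top\Diag\big(\cT(y_1),\dots,\cT(y_m)\big)\bPhi ,
\end{equation}
for a scalar preprocessing function $\cT$.

For i.i.d.\ Gaussian $\bPhi$, these matrices were analyzed in \cite{LL}. The best threshold was found in \cite{MM}, and the best overlap within the class \eqref{eq:diag} in \cite{LAL}. Later works treat column-unitary matrices \cite{DBMM}, independent Gaussian rows with a general covariance \cite{ZJVM23}, and matrices invariant on both sides \cite{ZJVM26}. There are extensions to multi-index models with independent Gaussian rows \cite{KZM,KMP}. In none of these settings do two sensing vectors have a correlation of order one.

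Maillard, Krzakala, Lu and Zdeborov\'a \cite{MKLZ} derived a spectral method from the Hessian of the TAP free energy, or \emph{Bethe Hessian}. Their Conjecture~2 concerns every $\bPhi$ that has a limiting spectrum and whose law is invariant under rotations on the right. It asserts that the best of \emph{all} spectral methods, in threshold and in overlap, is $\bM(\cT^\star)$. In our normalization,
\begin{equation}\label{eq:Tstar}
\cT^\star(y)=1-\frac1{\EE[Z^2|y]},\qquad Z\sim\mathcal N(0,1),\quad y\sim\Pout(\cdot|Z).
\end{equation}
The conjecture thus makes two claims: the correlations in $\bPhi$ can be ignored, and no matrix of another form does better. The same paper observes numerically that the informative eigenvalue of the Bethe Hessian sits at $0$, and leaves this \emph{marginal stability} unexplained.

We study these questions when the rows of $\bPhi$ are correlated, as happens with time series or with repeated, slightly perturbed measurements.

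\begin{hypothesis}[Model]\label{hyp}
We have $\bPhi=\bSig^{1/2}\bG$, where $\bG$ has i.i.d.\ $\mathcal N(0,1)$ entries. The matrix $\bSig$ is the covariance of the first $m$ terms of a fixed centered Gaussian sequence with unit variances, which is either
\begin{enumerate}[label=(\alph*),nosep]
\item a stationary autoregressive process of finite order with nonzero innovations, or
\item a concatenation of i.i.d.\ non-degenerate blocks of size $r$, with $m$ a multiple of $r$.
\end{enumerate}
The signal is independent of $\bG$, and uniform on the unit sphere or on $\{\pm n^{-1/2}\}^n$. The even channel $\Pout$ is fixed and otherwise arbitrary. Both $\bSig$ and $\Pout$ are known.
\end{hypothesis}

These matrices satisfy the hypothesis of \cite{MKLZ}, and the hypercube prior is factorized, as required there. We call \emph{$\rho$-pairs} the case (b) with blocks $\left(\begin{smallmatrix}1&\rho\\ \rho&1\end{smallmatrix}\right)$ and $0<|\rho|<1$.

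\subsection{Main results}

Hypothesis~\ref{hyp} is in force throughout. Since $\bz\sim\mathcal N(0,\bSig)$, we can form its covariance given the observations alone, without $\bPhi$:
\begin{equation}
\bV=\EE[\bz\bz^\top|\by],\qquad \bC=\bSig^{-1/2}\bV\bSig^{-1/2},\qquad \bK=\bC-\Id .
\end{equation}
We will show that $\bV$ is invertible, and that the eigenvalue distribution of $\bC$ converges to a deterministic law $\mu$ on $(0,\infty)$ with mean $1$ and finite variance. Define
\begin{equation}\label{eq:phi}
\cI=\int(c-1)^2\,\mu(\mathrm dc),\qquad
\varphi(q)=\alpha\int\frac{(1-q)(c-1)^2}{1+q(c-1)}\,\mu(\mathrm dc).
\end{equation}
If $\cI>0$, then $\varphi$ decreases strictly on $[0,1]$ from $\alpha\cI$ to $0$. Let $q^\star$ be the solution of $\varphi(q)=1$ if $\alpha\cI>1$, and let $q^\star=0$ otherwise. Our Bethe Hessian is
\begin{equation}\label{eq:BH}
\bM^\star=-\Id+\tfrac1n\,\bPhi^\top\big(\bSig^{-1}-\bV^{-1}\big)\bPhi .
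\end{equation}
For $\bSig=\Id$ it equals $\bM(\cT^\star)-\Id$, the matrix of \cite{MKLZ}.

\begin{theorem}[Performance and marginal stability]\label{thm:BH}
If $\alpha\cI>1$, the top eigenvalue of $\bM^\star$ tends to $0$ and the overlap of its top eigenvector tends to $q^\star$, in probability. With probability tending to one, all other eigenvalues lie below a negative constant.
\end{theorem}

To state optimality we must say what a spectral method is. As in the literature on low-degree polynomials \cite{HKP,KWB}, we restrict the degree of the matrix and not its form.

\begin{definition}\label{def}
A unit vector $\bv(\bPhi,\by)$ is a \emph{spectral estimator of degree $D=D_n$} if there is an $n\times n$ matrix $\bA$ with the following properties.
\begin{enumerate}[label=(\roman*),nosep]
\item Its entries are polynomials of degree at most $D$ in $\bPhi$, whose coefficients are arbitrary measurable functions of $\by$.
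\item For some constant $L$ and every $j\geq1$, $\limsup_n\EE\|\bA\|^j\le L^j$.
\item $\|\bA\bv\|\to0$ in probability.
\item The expected fraction of singular values of $\bA$ below $\eta$ vanishes as $n\to\infty$ and then $\eta\to0$.
\end{enumerate}
\end{definition}

For an eigenvector of a matrix $\bM$ whose eigenvalue tends to a constant $\lambda$, one takes $\bA=\bM-\lambda\Id$. When $\bM$ is symmetric, the non-degeneracy condition (iv) only says that the limiting spectrum has no atom at $\lambda$. No gap or equivariance is required, and entrywise products are allowed.

\begin{theorem}[Optimality]\label{thm:opt}
For every $\alpha$, every spectral estimator of degree $o(\log n)$ satisfies
\[\limsup_{n\to\infty}\EE\langle\bv,\bx\rangle^2\le q^\star.\]
\end{theorem}

The spectral weak-recovery threshold is therefore $\alpha_{\mathrm{WR}}=1/\cI$. The next result is the standard form of evidence \cite{KWB} that no efficient algorithm detects the signal below it. Let $\QQ$ be the law under which $\bPhi$ and $\by$ are independent, with their original marginals.

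\begin{theorem}[Low-degree bound]\label{thm:LD}
If $\alpha\cI<1$, there are constants $c,C>0$ and sets $\cY_n$ with $\PP(\by\in\cY_n)\to1$ such that
\[\EE\big[F\,\mathbf 1_{\by\in\cY_n}\big]\le C\,(\EE_\QQ F^2)^{1/2}\]
for every polynomial $F$ of degree at most $n^c$ in $\bPhi$ with coefficients depending on $\by$. If $\alpha\cI>1$, the top eigenvalue of $\bM^\star$ distinguishes the model from $\QQ$ with vanishing error.
\end{theorem}

We next compare $\bM^\star$ with entrywise preprocessing. Let $H_j$ be the orthonormal Hermite polynomials and $\lambda_j=\EE\big[\EE[H_j(Z)|y]^2\big]$. The channel is \emph{informative} if $y$ is not independent of $Z$. Its \emph{generative exponent} $k^\star$ is then the least $j\ge1$ with $\lambda_j>0$ \cite{DPLB}. The noiseless channel has $k^\star=2$. The channel $y=\mathbf 1\{a<|z|<b\}$, with $0<a<1<b$ and $ae^{-a^2/2}=be^{-b^2/2}$, has $k^\star\ge4$.

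For $\rho$-pairs, the limiting spectrum of $\bM(\cT)$ can have an atom only at $0$. We say that $\bM(\cT)$ \emph{fails} if the largest overlap of its eigenvectors tends to $0$ in probability. When the atom is present, we discard the eigenvalues in an arbitrarily small fixed neighborhood of $0$.

\begin{theorem}[The conjecture is false]\label{thm:false}
Consider $\rho$-pairs.
\begin{enumerate}[label=(\roman*),nosep]
\item Let $y=|z|$. For every $\rho$ there is $\alpha'>\alpha_{\mathrm{WR}}$ such that $\bM(\cT)$ fails for all $\alpha<\alpha'$ and all measurable $\cT$.
\item Let the channel have finitely many outputs and $k^\star\ge4$. If $|\rho|$ is small enough, $\bM(\cT)$ fails for all $\alpha$ and all $\cT$. Yet $\alpha_{\mathrm{WR}}$ is finite, and
\[\alpha_{\mathrm{WR}}\sim(k^\star\lambda_{k^\star})^{-2}\,\rho^{-2(k^\star-1)}\qquad(\rho\to0).\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Linearly many measurements suffice]\label{thm:collapse}
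If $\bSig\neq\Id$ for large $m$, then $\alpha_{\mathrm{WR}}<\infty$ for every informative even channel, and $q^\star\to1$ as $\alpha\to\infty$.
\end{theorem}

Let us draw three consequences.
\begin{itemize}[leftmargin=*]
\item Right invariance does not allow one to ignore correlations. Doing so can raise the threshold from a finite value to infinity. Our counterexamples are not left-invariant, so they say nothing against the conjecture for matrices invariant on both sides.
\item The principle behind the conjecture is correct for our ensembles: once it accounts for the correlations, the Bethe Hessian is optimal in the sense of Definition~\ref{def}. For $\bSig=\Id$ this extends the optimality result of \cite{LAL} beyond the class \eqref{eq:diag}.
\item With independent rows, low-degree and statistical-query algorithms need about $n^{k^\star/2}$ measurements \cite{DPLB}. For even channels, this obstruction disappears under any fixed correlation allowed by Hypothesis~\ref{hyp}, however weak. That correlated examples can help a learner is known for Boolean functions \cite{BMOS}. Here we obtain a linear sample size, with its sharp constant among spectral methods.
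\end{itemize}

Section~\ref{sec:main} proves Theorems~\ref{thm:BH} and~\ref{thm:opt}. The main idea is that polynomials of sublogarithmic degree cannot tell our problem from a spherical spin glass with coupling matrix $\bM^\star$. In that model the overlap $q^\star$ is an information-theoretic limit. Section~\ref{sec:ex} proves Theorems~\ref{thm:false} and~\ref{thm:collapse}. The appendices prove the auxiliary statements and Theorem~\ref{thm:LD}.

\medskip\noindent\textbf{Notations --} For matrices, $\|\cdot\|$ is the operator norm. For matrices and tensors, $\|\cdot\|_F$ is the Frobenius norm. Constants $c,C>0$ do not depend on $n$ and may change from line to line.

\section{The Bethe Hessian and the spherical model}\label{sec:main}

\subsection{Conditioning on the observations}

Let $\bg=\bG\bx=\bSig^{-1/2}\bz$. We can write
\begin{equation}\label{eq:planted}
\bG=\bg\bx^\top+\bW(\Id-\bx\bx^\top),
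\end{equation}
where $\bW$ is a standard Gaussian matrix and $\bx$, $\bW$, $(\bg,\by)$ are independent. Given $\by$, the vector $\bg$ is symmetric with covariance $\bC$. Let $\kappa_j$ be its $j$-th conditional cumulant tensor. The following is proved in Appendix~\ref{app:post}.

\begin{proposition}\label{prop:post}
Almost surely $\bC\succ0$. There is a law $\mu$ on $(0,\infty)$ with mean $1$ and variance $\cI=\lim_n\EE\|\bK\|_F^2/m<\infty$, and there are sets $\cY_n$ of probability tending to one, such that uniformly in $\by\in\cY_n$:
\begin{enumerate}[label=(\roman*),nosep]
\item the eigenvalue distribution of $\bC$ tends to $\mu$ in the Wasserstein distance $W_2$, and $\|\bC\|\le(\log n)^C$;
\item $\|\kappa_j\|_F^2\le n\,(j\log n)^{Cj}$ for all $j\ge2$.
\end{enumerate}
\end{proposition}

Until the proof of Theorem~\ref{thm:opt}, we fix a sequence $\by\in\cY_n$ and condition on it. Since this sequence is arbitrary, the limits we obtain are uniform over $\cY_n$.

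For a symmetric matrix $\bT=\bT(\by)$, let $\bS=\bG^\top\bT\bG/n$, and let $\bN$ be the compression of $\bS$ to $\bx^\perp$. For $\Ima\omega>0$ put
\[
s=\tfrac1n\Tr(\omega-\bN)^{-1},\qquad h=\bx^\top(\omega-\bS)^{-1}\bx,\qquad \bU=s\bT(\Id-s\bT)^{-1}.
\]
The next two lemmas use standard techniques and are proved in Appendix~\ref{app:tech}.

\begin{lemma}\label{lem:res}
Assume that the eigenvalue distributions of $\bT$ are tight, and fix $\omega$. Then $|\Ima s|\ge c$ with probability tending to one. Up to errors that vanish in probability,
\begin{equation}\label{eq:res}
\omega s=1+\tfrac1n\Tr\bU,\qquad \frac sh=1-\tfrac1n\Tr(\bK\bU),\qquad \tfrac1n\|\bU\|_F^2\le1 .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:edge}
If $\bT\preceq\Id$ and $\theta\in(0,1)$, then $\lambda_{\max}(\bN)\le\theta^{-1}+\frac1n\Tr\big[\bT(\Id-\theta\bT)^{-1}\big]+o_\PP(1)$.
\end{lemma}

\subsection{The spectrum of the Bethe Hessian}\label{sec:BH}

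We now take $\bT=\Id-\bC^{-1}$, so that $\bM^\star=\bS-\Id$. Both lemmas apply, since $\mu(\{0\})=0$. Here $\bU=s\bK(\Id+(1-s)\bK)^{-1}$, and therefore
\[\Tr\bU+(1-s)\Tr(\bK\bU)=s\Tr\bK=o(n).\]
Inserting this in \eqref{eq:res} gives
\begin{equation}\label{eq:ward}
h(\omega)=\frac{1-s(\omega)}{\omega-1}+o_\PP(1).
\end{equation}
This identity explains marginal stability: outside the bulk, the only possible pole of $h$ is at $\omega=1$. Its source is $\Tr\bK=o(n)$, which says that the posterior has on average the same second moment as the prior.

\begin{proof}[Proof of Theorem~\ref{thm:BH}]
We first describe the bulk, for any $\alpha$. Changing one row of $\bW$ changes $\bN$ by a matrix of rank at most two, so the eigenvalue distribution of $\bN$ concentrates. It is also tight. Let $\nu$ be a subsequential limit, and write $s(\omega)=\int(\omega-\lambda)^{-1}\nu(\mathrm d\lambda)$. The first equation of \eqref{eq:res} becomes $\omega=\Lambda(1-s(\omega))$, where
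\[
\Lambda(q)=\frac1{1-q}+\alpha\int\frac{c-1}{1+q(c-1)}\,\mu(\mathrm dc)=1+\frac{q\,(1-\varphi(q))}{1-q}.
\]
The second form uses that $\mu$ has mean $1$. It shows that $\Lambda<1$ on $(0,q^\star)$, and that $\Lambda$ increases strictly from $1$ to $\infty$ on $(q^\star,1)$. Lemma~\ref{lem:edge} with $\theta=1-q$ gives
\begin{equation}\label{eq:edge}
\lambda_{\max}(\bN)\le\lambda_++o_\PP(1),\qquad \lambda_+=\inf_{0<q<1}\Lambda(q)\le1,
\end{equation}
and $\lambda_+<1$ if $\alpha\cI>1$.

Hence $s$ is positive and continuous on $(1,\infty)$, and it tends to $0$ at infinity. The equation $\omega=\Lambda(1-s(\omega))$ extends to every real $\omega>1$ at which $s(\omega)<1$. As $\omega$ decreases from $\infty$, $s(\omega)$ cannot reach $1-q^\star$ at a point $\omega>1$, since $\Lambda(q)\to1$ as $q\downarrow q^\star$. So $1-s$ is the inverse function of $\Lambda|_{(q^\star,1)}$. This determines $\nu$. Letting $\omega\downarrow1$ gives
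\begin{equation}\label{eq:bulk}
\nu([1,\infty))=0,\qquad\int\frac{\nu(\mathrm d\lambda)}{1-\lambda}=1-q^\star .
\end{equation}

By \eqref{eq:ward} and \eqref{eq:bulk}, the spectral measure of $\bS$ in the direction $\bx$ converges to
\[q^\star\delta_1+\frac{\nu(\mathrm d\lambda)}{1-\lambda}.\]
We conclude by interlacing, as in \cite{Noi,CDG}. If $\alpha\cI>1$, the second eigenvalue of $\bS$ is at most $\lambda_++o_\PP(1)$, with $\lambda_+<1$. The atom at $1$ must therefore be carried by the top eigenvector.
\end{proof}

\noindent\textbf{Remark --} The proof is unchanged if $\bT=\Id-\widetilde\bC^{-1}$, for any $\widetilde\bC(\by)\succ0$ with $\|\widetilde\bC-\bC\|_F^2=o(n)$. Indeed $\widetilde\bC$ has the same limiting spectrum, and $\Tr[(\widetilde\bC-\bC)\bU]=o_\PP(n)$. A small fixed value of $\|\widetilde\bC-\bC\|_F^2/n$ thus gives an overlap close to $q^\star$. In particular, $\bC+\varepsilon\Id$ gives a bounded matrix that is nearly optimal. One may also compute $\bV$ from windows of bounded length (Appendix~\ref{app:limit}), so that only integrals of fixed dimension are needed.

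\subsection{The spherical model}

Let $\EE_0$ refer to the model \eqref{eq:planted} in which $\bx$ is uniform on the sphere and $\bg\sim\mathcal N(0,\bC)$. Keep $\bT=\Id-\bC^{-1}$. Given $\bx$, the density of $\bG$ with respect to the standard Gaussian law is a constant times $\exp(\frac12\bg^\top\bT\bg)$, with $\bg=\bG\bx$. The posterior of $\bx$ is therefore proportional to $\exp(\frac n2\bx^\top\bS\bx)$ on the sphere. This is a spherical spin glass, of the type solved in \cite{KTJ}. We show that no subspace of small dimension captures more than $q^\star$ of its signal.

\begin{lemma}\label{lem:sph}
There is a function $\varepsilon(\delta)$, vanishing as $\delta\to0$, with the following property. For every $\delta>0$, uniformly over measurable matrices $\bP(\bG)$ with $0\preceq\bP\preceq\Id$,
\[\EE_0[\bx^\top\bP\bx]\le q^\star+\varepsilon(\delta)+\frac{\EE_0\Tr\bP}{\delta n}+o(1).\]
\end{lemma}

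\begin{proof}
Let $\bB(\bG)$ be a bounded matrix. On the sphere, the tangent field $(\Id-\bx\bx^\top)\bB^\top\bx$ has divergence $\Tr\bB-n\,\bx^\top\bB\bx$. Integration by parts against the posterior gives
\[
\EE_0[\bx^\top\bB(\Id-\bS)\bx]=\tfrac1n\EE_0\Tr\bB-\EE_0[(\bx^\top\bB\bx)(\bx^\top\bS\bx)].
\]
The variable $\bx^\top\bS\bx$ has the law of $\bm\xi^\top\bK\bm\xi/n$ with $\bm\xi$ standard Gaussian, so it tends to $0$ in $L^2$. The last term is thus $o(1)$ whenever $\|\bB\|\le1/\delta$.

Let $\bPi$ be the spectral projector of $\bS$ on $(-\infty,1-\delta)$. The eigenvalue distribution of $\bS$ still tends to $\nu$, because $\bN$ has the same law in both models. The choices $\bB=\bPi(\Id-\bS)^{-1}$ and $\bB=\bP\bPi(\Id-\bS)^{-1}$ give
\[
\EE_0[\bx^\top\bPi\bx]\ge\int_{\lambda<1-\delta}\frac{\nu(\mathrm d\lambda)}{1-\lambda}-o(1),\qquad
\EE_0[\bx^\top\bP\bPi\bx]\le\frac{\EE_0\Tr\bP}{\delta n}+o(1).
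\]
By \eqref{eq:bulk}, the integral equals $1-q^\star-\varepsilon(\delta)$ with $\varepsilon(\delta)\to0$. By sign symmetry, $\EE_0[\bx\bx^\top|\bG]$ is diagonal in an eigenbasis of $\bS$. Hence $\EE_0[\bx^\top\bP(\Id-\bPi)\bx]\le\EE_0[\bx^\top(\Id-\bPi)\bx]$. Adding the bounds proves the lemma.
\end{proof}

\subsection{Optimality among all spectral methods}

The link between the two models is the following estimate, proved in Appendix~\ref{app:comp}. Its right side only involves the size of $\bF$ in the true model.

\begin{proposition}\label{prop:comp}
Let $1\le D\le c\log n$, and let $\bF(\bG)$ be an $n\times n$ matrix of polynomials of degree at most $D$. For large $n$, conditionally on any $\by\in\cY_n$,
\[
\big|(\EE-\EE_0)[\bx^\top\bF\bx]\big|+\big|(\EE-\EE_0)[\tfrac1n\Tr\bF]\big|\le C^Dn^{-1/4}\big(\tfrac1n\EE\|\bF\|_F^2\big)^{1/2}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
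In this proof, $\EE$ and $\EE_0$ also average over the law of $\by$ conditioned on $\cY_n$. This changes the mean overlap by $o(1)$. Let $\bB=\bA^\top\bA$, and define probability measures on $[0,\infty)$ by
\[\sigma_n(f)=\EE[\bx^\top f(\bB)\bx],\qquad \tau_n(f)=\tfrac1n\EE\Tr f(\bB).\]
Define $\sigma_n^0,\tau_n^0$ in the same way with $\EE_0$.

By condition (ii), along a subsequence the moments of $\sigma_n,\tau_n$ converge to those of compactly supported laws $\sigma,\tau$. For fixed $j$, the matrix $\bB^j$ has degree $o(\log n)$ and $\EE\|\bB^j\|_F^2/n$ is bounded. Proposition~\ref{prop:comp} shows that the moments of $\sigma_n^0,\tau_n^0$ have the same limits. All four sequences therefore converge weakly.

Let $f_\eta$ be continuous with $\mathbf 1_{[0,\eta]}\le f_\eta\le\mathbf 1_{[0,2\eta]}$. Condition (iii) gives $\EE\langle\bv,\bx\rangle^2\le\sigma_n(f_\eta)+o(1)$. Lemma~\ref{lem:sph} with $\bP=f_\eta(\bB)$ gives
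\[\sigma(f_\eta)\le q^\star+\varepsilon(\delta)+\tau(f_\eta)/\delta .\]
By condition (iv), $\tau(f_\eta)\to0$ as $\eta\to0$. We let $\eta\to0$ and then $\delta\to0$. The argument applies within any subsequence, which proves the theorem.
\end{proof}

\section{Examples and perspectives}\label{sec:ex}

\subsection{Entrywise preprocessing for correlated pairs}

We prove Theorem~\ref{thm:false}. For $\rho$-pairs, $\bM(\cT)$ is the matrix $\bS$ associated with $\bT=\bSig^{1/2}\Diag(\cT(y_k))\bSig^{1/2}$. The matrices $\bSig,\bV,\bC,\bK,\bT$ consist of i.i.d.\ $2\times2$ blocks. In this subsection these letters, and $\bU$, denote a single block. Thus $2\cI=\EE\|\bK\|_F^2$.

The eigenvalue distribution of $\bM(\cT)$ converges to a law $\nu$ \cite{SB}, with transform $s(\omega)$. By Lemma~\ref{lem:res} and the law of large numbers, $h$ converges too, and the limits satisfy
\begin{equation}\label{eq:pairs}
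\omega s=1+\tfrac\alpha2\EE\Tr\bU,\qquad \frac sh=1-\tfrac\alpha2\EE\Tr(\bK\bU),\qquad\tfrac\alpha2\EE\|\bU\|_F^2\le1 .
\end{equation}
The first and last relations bound $|\omega s|$, so $\nu$ has no atom outside $0$. As $\omega\to i\infty$, $\bU$ stays bounded and tends to $0$, so $\omega h\to1$. Hence $h$ is the transform of a probability measure, which is the weak limit of the spectral measure in the direction $\bx$.

It suffices to show that $|s/h|$ is bounded below on the upper half-plane. This limit measure then has no atom where $\nu$ has none, so $\bM(\cT)$ fails.

\medskip\noindent\textbf{The noiseless channel --} Let $t=\rho y_1y_2/(1-\rho^2)$. Then $V_{kk}=y_k^2$ and $V_{12}=y_1y_2\tanh t$, so
\begin{equation}\label{eq:offdiag}
(\bSig^{-1}-\bV^{-1})_{12}=\frac{\sinh(2t)-2t}{2y_1y_2}\neq0\quad\text{almost surely.}
\end{equation}
The block $\bU$ belongs to the set $\mathcal U$ of matrices $(\Id-\bSig^{1/2}\bD\bSig^{1/2})^{-1}-\Id$ with $\bD$ complex and diagonal. If $\bK$ were in the closure of $\mathcal U$, then $\bSig^{-1}-\bV^{-1}$ would be diagonal. So $\Delta=\frac12\EE\,\mathrm{dist}_F(\bK,\mathcal U)^2$ is positive, and it depends only on $\rho$. By \eqref{eq:pairs},
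\[
2\,\mathrm{Re}\,\frac sh=2-\frac\alpha2\,\EE\big[\|\bU\|_F^2+\|\bK\|_F^2-\|\bU-\bK\|_F^2\big]\ge1-\alpha(\cI-\Delta).
\]
This proves (i), with $\alpha'=1/(\cI-\Delta)$.

The statement does cover the conjectured estimator. Conditioning on $y_1$ alone and using Jensen's inequality gives $\cI>1$, so we may choose $\alpha\in(\alpha_{\mathrm{WR}},\alpha')$ with $\alpha<1$. Then $\bG\bG^\top/n$ is bounded below, so the top eigenvalue of $\bM(\cT^\star)$ is positive and stays away from $0$.

The threshold is also explicit. From $2\cI=\EE\|\bg\bg^\top-\Id\|_F^2-\EE\|\bg\bg^\top-\bC\|_F^2$ we get
\[
\frac1{\alpha_{\mathrm{WR}}}=3-\frac{1+\rho^2}{\rho^2}\,\EE\Big[\frac{t^2}{\cosh^2t}\Big].
\]
So $\alpha_{\mathrm{WR}}>1/3$. It tends to $1/2$ as $\rho\to0$ and to $1/3$ as $|\rho|\to1$. For comparison, the threshold formula of \cite{MLKZ}, recalled as eq.~(3) in \cite{MKLZ}, gives $1/2-\rho^2$ for this ensemble.

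\medskip\noindent\textbf{Channels with $k^\star\ge4$ --} Write $k=k^\star$ and $a_j(y)=\EE[\Pout(y|Z)H_j(Z)]$, and discard the outputs with $a_0(y)=0$. Then $\lambda_j=\sum_ya_j(y)^2/a_0(y)$. By Mehler's formula, a pair of outputs has probability $p=\sum_j\rho^ja_j(y_1)a_j(y_2)$. Let $\bF=\bSig^{-1}(\bV-\bSig)\bSig^{-1}$. By Gaussian integration by parts, $p\bF$ is the mean Hessian in $\bz$ of $\Pout(y_1|z_1)\Pout(y_2|z_2)$, in the sense of distributions. Hence
\[
pF_{12}=\sum_{j\geq1} j\rho^{j-1}a_j(y_1)a_j(y_2),\qquad
pF_{11}=\sum_{j\geq0}\rho^j\sqrt{(j+1)(j+2)}\,a_{j+2}(y_1)a_j(y_2).
\]
Since $a_j=0$ for $0<j<k$, the diagonal entries of $\bF$ are $O(\rho^k)$, while
\[F_{12}=k\rho^{k-1}\frac{a_k(y_1)a_k(y_2)}{a_0(y_1)a_0(y_2)}+O(\rho^k).\]
As $\bK=\bSig^{1/2}\bF\bSig^{1/2}$, we get $\cI\sim k^2\lambda_k^2\rho^{2k-2}$. Moreover $\beta=\max_{y_1,y_2}\|\bK\|_F$ tends to $0$ with $\rho$, while $p\ge p_0$ for a constant $p_0>0$.

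Because $a_2=0$, we have $\EE\Tr(\bK\bT)=2\,\EE[\cT(y_1)(z_1^2-1)]=0$. There are two cases.
\begin{itemize}[leftmargin=*,nosep]
\item If $\|\bU\|_F\le1/2$ for all outputs, then $\bU-s\bT=\bU^2(\Id+\bU)^{-1}$ gives $|\EE\Tr(\bK\bU)|\le2\beta\,\EE\|\bU\|_F^2$.
\item Otherwise $\EE\|\bU\|_F^2\ge p_0/4$, and Cauchy--Schwarz gives $|\EE\Tr(\bK\bU)|\le2\beta p_0^{-1/2}\,\EE\|\bU\|_F^2$.
\end{itemize}
For small $|\rho|$, \eqref{eq:pairs} then yields $|s/h|\ge1/2$ for all $\alpha$ and $\cT$. This proves (ii). \qed

\subsection{Arbitrary informative channels}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
There are $cm$ disjoint pairs $E=\{k,l\}$ with the same correlation $\rho=\Sigma_{kl}$, where $0<|\rho|<1$. Let $\bD=\EE[\bz_E\bz_E^\top|y_k,y_l]-\bSig_{EE}$. By Jensen's inequality,
\[\|\bSig\|^2\,\EE\|\bK\|_F^2\ge\EE\|\bV-\bSig\|_F^2\ge cm\,\EE\|\bD\|_F^2 .\]
Suppose that $\bD=0$ almost surely. The $\rho$-derivative of the log-density of $\bz_E$ is a linear function of $\bz_E\bz_E^\top-\bSig_{EE}$. So $\partial_\rho\EE[f(y_k)f(y_l)]=0$ for every bounded $f$. By Mehler's formula, this derivative is $\sum_{j\ge1}j\rho^{j-1}\EE[f(y)H_j(Z)]^2$. Only even $j$ contribute, so all terms have the same sign and must vanish. Then $y$ is independent of $Z$, a contradiction. Thus $\cI>0$, and \eqref{eq:phi} shows that $q^\star\to1$ as $\alpha\to\infty$.
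\end{proof}

\subsection{Perspectives}

\begin{itemize}[leftmargin=*]
\item Theorems~\ref{thm:BH}, \ref{thm:opt} and~\ref{thm:LD} use the row covariance and the even channel only through Proposition~\ref{prop:post}. They hold whenever its conclusions do. For rows indexed by a two-dimensional grid, the posterior may develop long-range order, and we do not know what happens then.
\item We have not treated complex signals, nor a bi-invariant matrix in place of $\bG$. A description of the optimal method for all right-invariant ensembles remains open.
\item We expect that the degree $o(\log n)$ in Theorem~\ref{thm:opt} cannot be improved. Polynomials of degree $C\log n$ can emulate power iteration followed by nonlinear denoising.
\end{itemize}

\appendix

\section{The posterior of the channel}\label{app:post}

We prove Proposition~\ref{prop:post}. Under Hypothesis~\ref{hyp}, the matrices $\bSig$ and $\bJ=\bSig^{-1}$ have bounded norm, and $J_{kl}=0$ for $|k-l|>b$, with $b\ge1$ fixed. Let $\pi_k(\cdot|y_k)$ be the posterior of one coordinate under the prior $\mathcal N(0,1)$. The law of $\bz$ given $\by$ is proportional to
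\begin{equation}\label{eq:gibbs}
\exp\big(-\tfrac12\bz^\top(\bJ-\Id)\bz\big)\prod_k\pi_k(\mathrm dz_k|y_k).
\end{equation}

\subsection{Decay of correlations}

\begin{lemma}\label{lem:mix}
Allow each site to have its own channel, not necessarily even. For $k<l$ there is $a_{kl}(\by)\in[0,2]$, with $\EE a_{kl}\le Ce^{-c(l-k)}$, such that
\[|\Cov(f_1(\bz_{\le k}),f_2(\bz_{\ge l})\,|\,\by)|\le a_{kl}(\by)\]
for all $f_1,f_2$ bounded by $1$. The constants do not depend on the channels.
\end{lemma}

\begin{proof}
We swap two replicas, in the spirit of disagreement percolation \cite{vdB}. Let $\bz,\bz'$ be independent samples of \eqref{eq:gibbs}. Group the sites into consecutive cells of length $b$. Only adjacent cells interact. Let $\psi_e$ be the factor that the edge $e$ between two adjacent cells contributes to the joint weight of $(\bz,\bz')$.

Call $e$ \emph{good} if both replicas have norm at most $R$ on both of its cells. Then $\psi_e\in[\varepsilon,1/\varepsilon]$, with $\varepsilon=e^{-2\|\bJ\|R^2}$. Given $(\bz,\bz')$, \emph{cut} each good edge independently with probability $\varepsilon/\psi_e\ge\varepsilon^2$.

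Consider the edges between the cell of $k$ and that of $l$, and condition on $e$ being the first of them to be cut. The factor $\psi_e$ is then replaced by $\varepsilon\mathbf 1\{e\text{ good}\}$, which is a product of a left and a right term. The conditional law is thus invariant under exchanging the replicas to the right of $e$. This exchange changes the sign of $(f_1(\bz)-f_1(\bz'))(f_2(\bz)-f_2(\bz'))$, whose mean given $\by$ is twice the covariance. So we can take $a_{kl}=2\,\PP(\text{no cut}\,|\,\by)$.

Suppose there are $L$ such edges. If half of them are not good, one replica has squared norm at least $R^2L/8$ on these $L+1$ cells. Unconditionally, each replica is $\mathcal N(0,\bSig)$, so this has probability at most $2e^{-L}$ for large $R$. Otherwise, the probability of no cut is at most $(1-\varepsilon^2)^{L/2}$.
\end{proof}

By Davydov's covariance inequality \cite{Dav}, the lemma extends to unbounded functions:
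\begin{equation}\label{eq:dav}
|\Cov(f_1,f_2|\by)|\le Ca_{kl}^{1/2}\,\EE[f_1^4|\by]^{1/4}\,\EE[f_2^4|\by]^{1/4}.
\end{equation}

\subsection{The cumulants}

By Markov's inequality, with probability $1-O(1/n)$ we have $a_{kl}\le n^3e^{-c(l-k)}$ and $\EE[e^{z_k^2/4}|\by]\le n^2$ for all $k,l$. The second bound gives $\EE[|z_k|^j|\by]^{1/j}\le C\sqrt{j+\log n}$ for all $j$. Since $\EE[\bz|\by]=0$, summing \eqref{eq:dav} along the rows of $\bV$ gives $\|\bV\|\le(\log n)^C$.

Take $j$ sites whose largest gap, after sorting, is $L$. For $L\geq1$, their joint cumulant would vanish if the two sides of that gap were independent. The coefficients in the moment-cumulant formula have total size at most $j^{2j}$. Applying \eqref{eq:dav} to each moment, the squared cumulant is at most $(j\log n)^{Cj}\min(1,n^3e^{-cL})$. For $L=0$ this follows from the moment bound alone.

There are at most $m\,j!\,(L+1)^j$ such tuples. Summing over $L$ bounds the squared norm of the cumulant tensor of $\bz$ by $n(j\log n)^{Cj}$. Passing to $\bg=\bJ^{1/2}\bz$ costs a factor $C^j$.

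\subsection{The limiting spectrum}\label{app:limit}

For independent blocks, convergence follows from the law of large numbers. Consider the autoregressive case. Let $f$ be a bounded function of $(z_k,z_l)$, and let $I$ be the interval extending $L$ sites on each side of $k$ and $l$.

By Lemma~\ref{lem:mix}, revealing $\bz$ to the left of $I$ changes $\EE[f|\by]$ by $O(e^{-cL})$ in $L^1$. Revealing a site is just a change of its channel, so we can then reveal $\bz$ to the right of $I$ at the same cost. The same holds starting from $\EE[f|\by_I]$. Since $\EE[f|\by,\bz_{I^c}]=\EE[f|\by_I,\bz_{I^c}]$, we get
\[\EE\big|\EE[f|\by]-\EE[f|\by_I]\big|=O(e^{-cL}).\]
Also $\EE V_{kl}^2\le Ce^{-c|k-l|}$ by \eqref{eq:dav}. We apply this with $f$ a truncation of $z_kz_l$. For every $\varepsilon>0$ we obtain a symmetric banded matrix $\widehat\bV$ with $\limsup\EE\|\bV-\widehat\bV\|_F^2/m\le\varepsilon$. Its entries are bounded and, away from the two ends, are shift-covariant functions of finitely many observations.

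The matrix $\bJ$ is Toeplitz outside two corners of bounded size. So $\Tr(\bJ\widehat\bV)^j/m$ converges for each $j$ by the ergodic theorem, and the bounded matrices $\bJ^{1/2}\widehat\bV\bJ^{1/2}$ have a deterministic limiting spectrum. By the Hoffman--Wielandt inequality, these limits are Cauchy in $W_2$ as $\varepsilon\to0$. Let $\mu$ be their limit. The $W_2$ distance from $\mu$ to the eigenvalue distribution of $\bC$ then tends to $0$ in $L^2$. This gives $\cI=\lim\EE\|\bK\|_F^2/m$. The mean of $\mu$ is $1$ because $\EE\Tr\bC=m$.

It remains to exclude small eigenvalues, in both cases. Condition on all the moduli $|z_k|$ and on the signs outside one residue class modulo $b+1$. The remaining signs are independent of each other and of $\by$. For $k$ in the class, $z_k$ has conditional variance
\[u_k=z_k^2\big/\cosh^2\Big(z_k\sum_{l\ne k}J_{kl}z_l\Big).\]
Averaging the law of total covariance over the classes gives $\bV\succeq(b+1)^{-1}\Diag(\EE[u_k|\by])\succ0$. Finally, $\PP(\EE[u_k|\by]<\eta)\le2\,\PP(u_k<2\eta)$, which vanishes as $\eta\to0$ uniformly in $k$ and $m$. Hence $\mu(\{0\})=0$. \qed

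\section{Comparison with the spherical model}\label{app:comp}

Throughout this appendix we condition on $\by\in\cY_n$.

\subsection{Generating functions}

We equip polynomials with the inner product in which the monomials $\theta^a$ are orthogonal with $\|\theta^a\|^2=a!$. Equivalently, $\|f\|^2$ is the mean of $|f|^2$ at a standard complex Gaussian point. We write $f_k$ for the part of degree $k$ of a power series, and $f_{\le D}$ for its truncation. We use three elementary facts, where $\Theta$ is an $m\times n$ matrix of variables.

\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item For a tensor $\tau$, $\|\langle\tau,\theta^{\otimes k}\rangle\|^2\le k!\,\|\tau\|_F^2$, with equality if $\tau$ is symmetric. Hence
\[\|f_kf'_l\|^2\le\tbinom{k+l}k\|f_k\|^2\|f'_l\|^2,\qquad\|(ff')_{\le D}\|\le C^D\|f_{\le D}\|\,\|f'_{\le D}\|.\]
\item If $f$ is homogeneous of degree $k$ on $\bbR^m$ and $\pi$ is a signed measure on $\bbR^n$, then $\|\int f(\Theta\bx)\,\mathrm d\pi\|=\|f\|\,\|\int\bx^{\otimes k}\mathrm d\pi\|_F$.
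\item For a polynomial $F$, put $\widehat F(\Theta)=\EE F(\Theta+\bW)$. This map sends monic Hermite polynomials to monomials. So $\|\widehat F\|^2=\EE F(\bW)^2$, and for a random weight $X$,
\[\EE[XF(\bG)]=\big\langle\widehat F,\ \EE[Xe^{\langle\Theta,\bG\rangle-\|\Theta\|_F^2/2}]\big\rangle .\]
\end{enumerate}

Let $\cM(\theta)=\EE\,e^{\langle\theta,\bg\rangle-\|\theta\|^2/2}$. In the spherical model it is replaced by $\cM^0(\theta)=e^{\theta^\top\bK\theta/2}$. Both series are even. For any polynomial $X$, \eqref{eq:planted} and a Gaussian shift give
\begin{equation}\label{eq:gen}
\EE\big[X(\bW)e^{\langle\Theta,\bG\rangle-\|\Theta\|_F^2/2}\,\big|\,\bx\big]=\cM(\Theta\bx)\,\widehat X(\Theta-\Theta\bx\bx^\top).
\end{equation}
We write $\cL(\Theta)=\EE_\bx\cM(\Theta\bx)$.

For even $k$, let $\gamma_k=(k-1)!!\,n^{-k/2}$. With $\bx'$ an independent copy of $\bx$, both priors satisfy $\EE\langle\bx,\bx'\rangle^k\le\gamma_k$. If at least one of the two vectors is uniform on the sphere, this moment equals $(k-1)!!/[n(n+2)\cdots(n+k-2)]\ge(1-k^2/n)\gamma_k$. Therefore
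\begin{equation}\label{eq:prior}
\|\EE\bx^{\otimes k}\|_F^2\le\gamma_k,\qquad\|\EE\bx^{\otimes k}-\EE_0\bx^{\otimes k}\|_F^2\le k^2\gamma_k/n .
\end{equation}

\subsection{Higher cumulants are negligible}

\begin{lemma}\label{lem:gauss}
There is $c>0$ such that, for any fixed $\chi>\alpha\cI$, large $n$ and even $k\le n^c$,
\[\sqrt{\gamma_k}\,\|\cM^0_k\|\le\chi^{k/4},\qquad\sqrt{\gamma_k}\,\|\cM_k-\cM^0_k\|\le n^{-1/4}\chi^{k/4}.\]
\end{lemma}

\begin{proof}
Diagonalizing $\bK$ gives $\|\cM^0_{2j}\|^2=\EE(\bm\xi^\top\bK^2\bm\xi)^j/(2^jj!)$, with $\bm\xi$ standard Gaussian. By Gaussian integration by parts, the numerator is at most $(\|\bK\|_F^2+2j\|\bK\|^2)^j$. This is at most $(\chi n)^j$ by Proposition~\ref{prop:post}(i). Since $(2j-1)!!\le2^jj!$, the first bound follows.

Next, $\cM=\cM^0\cR$, with $\cR=\exp\big(\sum_{j\ge4}\langle\kappa_j,\theta^{\otimes j}\rangle/j!\big)$. Its part $\cR_l$ is a sum of at most $2^l$ products, each with at most $l/4$ cumulants. By (F1) and Proposition~\ref{prop:post}(ii),
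\[\|\cR_l\|^2\le4^l\,l!\,n^{l/4}(l\log n)^{Cl}\le n^{l/3}\qquad(4\le l\le n^c),\]
if $c$ is small. Using (F1) and $\gamma_k/\gamma_{k-l}\le(k/n)^{l/2}$, we obtain
\[
\sqrt{\gamma_k}\,\|\cM_k-\cM_k^0\|\le\sum_{l=4}^k\big(k^{3/4}n^{-1/12}\big)^l\chi^{(k-l)/4}\le\frac{2k^3}{\chi\,n^{1/3}}\,\chi^{k/4}.
\]
This gives the second bound when $c<1/36$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:LD}]
If $\alpha\cI<1$, take $\chi<1$. By (F2), \eqref{eq:prior} and Lemma~\ref{lem:gauss}, $\|\cL_{\le n^c}\|^2\le4/(1-\chi)$. By (F3),
\[\EE[F|\by]=\langle\widehat F,\cL\rangle\le C\,\EE_\QQ[F^2|\by]^{1/2}.\]
We average this over $\by\in\cY_n$.

Now let $\alpha\cI>1$. Under $\QQ$, the matrix $\bM^\star+\Id$ has the form of $\bN$ with one more dimension, so \eqref{eq:edge} applies to it. Its top eigenvalue is at most $\lambda_++o_\PP(1)$, with $\lambda_+<1$. In the true model this eigenvalue tends to $1$.
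\end{proof}

\subsection{Removing the signal from the norm}

Fact (F3) measures a polynomial in the model without signal, whereas Definition~\ref{def} controls it in the true model. The next lemma passes from one to the other. As in the argument of Schramm and Wein \cite{SW}, we test against a polynomial of the hidden noise $\bW$.

\begin{lemma}\label{lem:norm}
If $F$ has degree at most $D$, with $1\le D\le c\log n$, then $\|\widehat F\|\le C^D(\EE F(\bG)^2)^{1/2}$ for large $n$.
\end{lemma}

\begin{proof}
Let $\mathcal D(\Theta)=\det(\Id-\Theta^\top\bK\Theta/n)$. The series $\mathcal D^{-1/2}$ is the average of $\cM^0(\Theta\bx)$ over $\bx\sim\mathcal N(0,\Id/n)$. Its part of degree $k$ is $1+O(k^2/n)$ times the spherical average. By (F2), \eqref{eq:prior} and Lemma~\ref{lem:gauss},
\begin{equation}\label{eq:L}
\|(\mathcal D^{-1/2})_{\le D}\|\le C^D,\qquad\|(\cL-\mathcal D^{-1/2})_{\le D}\|\le C^Dn^{-1/4}.
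\end{equation}

We also need to bound the inverse series. Rotate the rows so that $\bK$ is diagonal. The Cauchy--Binet formula gives
\[\mathcal D_{2j}=(-n)^{-j}\sum_{|I|=|I'|=j}\Big(\prod_{i\in I}K_{ii}\Big)\det(\Theta_{I,I'})^2 .\]
The squared minors are orthogonal. Each has squared norm $j!\,(j+1)!$, the fourth absolute moment of a complex Gaussian determinant. So $\|\mathcal D_{2j}\|^2\le(j+1)(\|\bK\|_F^2/n)^j$. Writing $\mathcal D^{1/2}=\mathcal D\cdot\mathcal D^{-1/2}$, we get $\|(\mathcal D^{1/2})_{\le D}\|\le C^D$.

Define the polynomial $X$ by $\widehat X=(\mathcal D^{1/2}\widehat F)_{\le D}$, so that $\|\widehat X\|\le C^D\|\widehat F\|$. We claim that
\begin{equation}\label{eq:claim}
\big\|\big(\EE_\bx[\cM(\Theta\bx)\widehat X(\Theta-\Theta\bx\bx^\top)]-\cL\widehat X\big)_{\le D}\big\|\le C^Dn^{-1/2}\|\widehat X\|.
\end{equation}
Write $\widehat X_l=\langle\tau,\Theta^{\otimes l}\rangle$ with $\tau$ symmetric, and expand. The difference in \eqref{eq:claim} is a sum of terms indexed by $k+l\le D$ and $1\le j\le l$, with coefficients $\pm\binom lj$. Each term is the average over $\bx$ of $\cM_k(\Theta\bx)$ times the polynomial obtained by applying $\bx\bx^\top$ to $j$ column indices of $\tau$. On these indices, the average acts by the linear map $\EE[\bx^{\otimes(k+j)}(\bx^{\otimes j})^\top]$, whose norm is at most $\sqrt{\gamma_{k+2j}}$. By (F1), the term has norm at most
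\[2^{D/2}\sqrt{\gamma_{k+2j}}\,\|\cM_k\|\,\|\widehat X_l\|\le C^D(2D/n)^{j/2}\|\widehat X\|.\]
This proves \eqref{eq:claim}.

We have $(\mathcal D^{-1/2}\widehat X)_{\le D}=\widehat F$. Combining (F3), \eqref{eq:gen}, \eqref{eq:L} and \eqref{eq:claim} therefore gives
\[\EE[X(\bW)F(\bG)]=\big(1+O(C^Dn^{-1/4})\big)\|\widehat F\|^2\ge\tfrac12\|\widehat F\|^2,\]
if $c$ is small. By Cauchy--Schwarz, the left side is at most $C^D\|\widehat F\|\,(\EE F(\bG)^2)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:comp}]
By (F3) and \eqref{eq:gen}, $(\EE-\EE_0)[\bx^\top\bF\bx]=\sum_{i,j}\langle\widehat F_{ij},\Delta^{ij}\rangle$, where
\[\Delta^{ij}=\EE[x_ix_j\cM(\Theta\bx)]-\EE_0[x_ix_j\cM^0(\Theta\bx)].\]
For even $k\le D$, (F2), \eqref{eq:prior} and Lemma~\ref{lem:gauss} give
\[
\sum_{i,j}\|\Delta^{ij}_k\|^2\le2\gamma_{k+2}\Big(\|\cM_k-\cM^0_k\|^2+\frac{(k+2)^2}n\|\cM^0_k\|^2\Big)\le C^Dn^{-3/2}.
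\]
By Lemma~\ref{lem:norm}, $\sum_{i,j}\|\widehat F_{ij}\|^2\le C^D\,\EE\|\bF\|_F^2$. Cauchy--Schwarz gives the first bound.

The same computation without the weights $x_ix_j$ gives $|(\EE-\EE_0)F|\le C^Dn^{-1/4}(\EE F^2)^{1/2}$ for a scalar polynomial $F$. We apply it to $F=\Tr\bF/n$, for which $F^2\le\|\bF\|_F^2/n$.
\end{proof}

\section{Some technicalities}\label{app:tech}

We work in an eigenbasis of $\bT$, with eigenvalues $t_i$. In this appendix $\bW$ is the restriction of $\bG$ to $\bx^\perp$. It is a standard Gaussian $m\times(n-1)$ matrix, independent of $\bg$, with rows $\bw_i$. Thus $\bN=\frac1n\sum_it_i\bw_i\bw_i^\top$.

\subsection{Proof of Lemma~\ref{lem:res}}

Removing the terms with large $|t_i|$ changes $\bN$ by a matrix of small relative rank, and leaves a matrix of bounded norm. So the eigenvalue distribution of $\bN$ is tight, and $|\Ima s|\ge c$ with probability tending to one.

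Let $\bR=(\omega-\bN)^{-1}$. Let $\bR^{(i)}$ and $\bR^{(ij)}$ be the resolvents with the indicated terms removed, and put
\[s_i=\tfrac1n\bw_i^\top\bR^{(i)}\bw_i,\qquad s_j^{(i)}=\tfrac1n\bw_j^\top\bR^{(ij)}\bw_j,\qquad r_{ij}=\tfrac1n\bw_i^\top\bR^{(ij)}\bw_j .\]
These resolvents have norm at most $1/\Ima\omega$, and their traces differ from $\Tr\bR$ by $O(1)$. By the Hanson--Wright inequality, all of $s_i-s$, $s_j^{(i)}-s$ and $r_{ij}$ are $O(n^{-1/3})$ with probability tending to one. On $\{|\Ima s|\ge c\}$, the function $t/(1-ts)$ is bounded and Lipschitz in $s$, uniformly in $t\in\bbR$.

The Sherman--Morrison formula and $\Tr[(\omega-\bN)\bR]=n-1$ give
\[\omega s=\frac{n-1}n+\frac1n\sum_i\frac{t_is_i}{1-t_is_i}.\]
This is the first relation of \eqref{eq:res}. Dividing it by $s$ and taking imaginary parts gives
\[\Ima\omega=\frac{|\Ima s|}{|s|^2}\Big(1-\tfrac1n\|\bU\|_F^2\Big)+o_\PP(1),\]
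which implies the third.

By the Schur complement formula, $1/h=\omega-\bg^\top\bm\Gamma\bg/n$, with $\bm\Gamma=\bT+\bT\bW\bR\bW^\top\bT/n$. Sherman--Morrison gives
\[\Gamma_{ii}=\frac{t_i}{1-t_is_i},\qquad\Gamma_{ij}=\frac{t_i}{1-t_is_i}\,\frac{t_j}{1-t_js_j^{(i)}}\,r_{ij}=O(n^{-1/3}).\]
Multiplying the rows of $\bW$ by independent signs $\epsilon_i$ preserves its law and these bounds, and multiplies $\Gamma_{ij}$ by $\epsilon_i\epsilon_j$. Averaged over the signs, the square of the off-diagonal part of $\bg^\top\bm\Gamma\bg/n$ is $O(n^{-2/3}\|\bg\|^4/n^2)$. Hence $s/h=\omega s-\bg^\top\bU\bg/n+o_\PP(1)$.

For a deterministic value of $s$, the variance of $\bg^\top\bU\bg$ is at most $(2\|\bC\|^2+\|\kappa_4\|_F)\|\bU\|_F^2=o(n^2)$, by Proposition~\ref{prop:post}. By the Lipschitz bound, $\bg^\top\bU\bg=\Tr(\bC\bU)+o_\PP(n)$ uniformly over the possible values of $s$. Together with the first relation, this gives the second. \qed

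\subsection{Proof of Lemma~\ref{lem:edge}}

We use Gaussian comparison, which is also used to bound a spectral edge in \cite{DHL}. Let $\mathbf X,\bm\eta,\bm\xi$ be independent and standard Gaussian. Let $\bu$ range over the unit sphere, let $\bv$ range over a compact set, and let $\psi$ be continuous. Then for all $a$,
\[
\PP\Big(\max_\bu\extr_\bv\,[\bv^\top\mathbf X\bu+\psi(\bu,\bv)]\ge a\Big)\le2\,\PP\Big(\max_\bu\extr_\bv\,[\|\bv\|\,\bm\eta^\top\bu+\bm\xi^\top\bv+\psi(\bu,\bv)]\ge a\Big).
\]
This follows from Slepian's inequality when $\extr=\max$, and from Gordon's when $\extr=\min$ \cite{Gor,TOH}.

Discard the indices with $t_i=0$, and split $\bv=(\bv_+,\bv_-)$ according to the sign of $t_i$. Then
\[n\lambda_{\max}(\bN)=\max_\bu\max_{\bv_+}\min_{\bv_-}\Big[2\bv^\top\bW\bu-\sum_iv_i^2/t_i\Big].\]
Apply the comparison first to the rows with $t_i<0$, and then to those with $t_i>0$. We do this with $\bv_\pm$ in balls whose radius then tends to infinity. At the cost of a factor $4$ in probability, $\bv^\top\bW\bu$ is replaced by $(\|\bv_+\|\bm\eta_++\|\bv_-\|\bm\eta_-)^\top\bu+\bm\xi^\top\bv$.

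The two-column matrix $[\bm\eta_+,\bm\eta_-]$ has squared norm $n+o_\PP(n)$. So
\[2(\|\bv_+\|\bm\eta_++\|\bv_-\|\bm\eta_-)^\top\bu\le\theta\|\bv\|^2+n/\theta+o_\PP(n).\]
The problem now separates over coordinates. The relevant extremum of $2\xi_iv_i-(1/t_i-\theta)v_i^2$ is $\xi_i^2t_i/(1-\theta t_i)$. The weights $t_i/(1-\theta t_i)$ are bounded because $t_i\le1$, and the law of large numbers concludes the proof. \qed

\end{document}
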